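# Asymptotically Sharp Error Bounds for Best Convex and Higher-Order Monotone Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest error in the best uniform approximation of a convex function with Lipschitz constant 1 on $[-1,1]$ by convex polynomials of degree $n$ is shown to be $(\lambda/n)\big(1-\sqrt{8/(\pi n)}+o(n^{-1/2})\big)$, where $\lambda=1.1577\ldots$ is an eigenvalue of the half-Laplacian. The function $|x|$ attains both terms, and its best approximation has exactly five extremal points for every $n\ge2$. The limit of $n$ times the error is found for each convex Lipschitz function. For $r\ge3$, the exact asymptotic worst-case constant is found for approximation by polynomials with nonnegative $r$th derivative, over functions whose $(r-2)$th derivative is convex with Lipschitz constant 1.

## 1. Introduction

Let $\mathcal P_n$ be the polynomials of degree at most $n$, let $\|\cdot\|$ be the uniform norm on $[-1,1]$, and put
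$$K_r=\{p\in\mathcal P_n:\ p^{(r)}\ge0\text{ on }[-1,1]\},\qquad E_{n,r}(f)=\min_{p\in K_r}\|f-p\|.$$
The minimizing polynomial is unique [13]. Lewis [12] computed it by linear programming and observed that it can have fewer than $n+2$ critical points. His second example is the convex approximation of $|x|$ with $n=5$. We ask how far the deviation in this example, and in all comparable ones, can be reduced by raising the degree.

For $r\ge2$, let $W_r$ consist of the $f\in C^{r-2}[-1,1]$ for which $f^{(r-2)}$ is convex and has Lipschitz constant at most 1. Set $\mathcal E_{n,r}=\sup_{f\in W_r}E_{n,r}(f)$. Our main result is
$$\mathcal E_{n,2}=\frac{\lambda}{n}\Big(1-\sqrt{\frac{8}{\pi n}}+o(n^{-1/2})\Big),\tag{1.1}$$
and the lower bound in (1.1) is supplied by Lewis's example. Here $\lambda=1.1577738\ldots$ is the first eigenvalue of $(-d^2/dx^2)^{1/2}$ on $(-1,1)$ with zero exterior values; its numerical value is taken from [11]. We also determine $\lim n^2\mathcal E_{n,r}$ for every $r\ge3$. It equals $\pi^2/2$ for $r=3$ and $\pi^2/36$ for $r=4$.

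Without constraints, Bernstein [1] proved that $n$ times the error for $|x|$ has a limit, which is $0.28016\ldots$ [16]. Nikolskii [14] extended this to functions whose derivatives have jumps. With constraints, orders of approximation have been studied extensively; see the survey [10]. In particular, the barrier $n^{-2}$ for higher $r$ is due to Konovalov and Leviatan [9], and was studied further by Bondarenko and Prymak [3]. The closest work is that of Colbrook and Drysdale [6], who established convex Bernstein limits for powers of $|x|$ and described them by an extremal problem for convex entire functions. Our concern is with what such a limit leaves undetermined: the second term, the extremal points, and the exact constants for general functions and whole classes.

Section 2 describes the best convex approximation to $|x|$ in every degree. Section 3 treats the extremal problem that produces the second term of (1.1). Section 4 contains the results for $r=2$, and Section 5 those for $r\ge3$. Examples are discussed in Section 6.

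## 2. Symmetry; Critical Points

As in [12], a point is an *extremal point* of $p$ if $|f-p|=\|f-p\|$ there, and a *constraint point* if $p^{(r)}$ vanishes there. Points of either kind are *critical*.

We use the following case of Fan's minimax theorem [7]. If $\Phi(a,q)$ is continuous and concave in $a\in[0,1]$, and affine in $q$ on a convex set, then $\inf_q\max_a\Phi=\max_a\inf_q\Phi$.

Let $n\ge2$ and $k=\lfloor n/2\rfloor-1$. Let $\mathcal Q$ be the compact convex set of even $q\in\mathcal P_{2k}$ with $q\ge0$ on $[-1,1]$ and $\int_0^1(1-t)q(t)\,dt=1$. Put
$$G_a(t)=\min\{(1-a)t,\ a(1-t)\}=a(1-t)-(a-t)_+,\qquad \Phi(a,q)=\int_0^1G_aq\,dt.$$
There are then $a_n\in(0,1)$, $q_n\in\mathcal Q$ and $D_n>0$ such that
$$\Phi(a,q_n)\le D_n\le\Phi(a_n,q)\qquad(0\le a\le1,\ q\in\mathcal Q).\tag{2.1}$$

**THEOREM 1.** *For $n\ge2$, $E_{n,2}(|x|)=D_n/2$, and the best approximation is*
$$p^*(x)=\frac{D_n}{2}+\int_0^x(x-t)q_n(t)\,dt.$$
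*Its extremal points are exactly $-1,-a_n,0,a_n,1$. It has exactly $2\lfloor(n-2)/4\rfloor$ constraint points in $(-1,1)$.*

*Proof.* On $[0,1]$ we have $x-p^*(x)=\Phi(x,q_n)-D_n/2$. The function $\Phi(x,q_n)$ is strictly concave, vanishes at 0 and 1, and attains its maximum $D_n$ at $a_n$. So $p^*$ has deviation $D_n/2$ and the stated extremal points.

Put $V(t)=G_{a_n}(t)-D_n(1-t)$ and $\beta=a_n-D_n$. Since $G_a(t)\le a(1-t)$, strictly for $t<a$, we have $0<\beta<1$. If $p\in K_2$ is even and $e=|x|-p$, then (2.1) gives
$$2\|e\|\ge e(a_n)-(1-\beta)e(0)-\beta e(1)=D_n+\int_0^1Vp''\,dt\ge D_n.$$
The best approximation is unique and even [12, Theorem 1], so it is $p^*$.

The constraint points are found by Chebyshev's quadrature argument [15, §7.72]. The function $V$ has a single zero $t_0$ in $[0,1)$, where it changes from negative to positive. Let $\omega$ be the image of the positive measure $V(t)(t^2-t_0^2)^{-1}dt$ under $u=t^2$. By (2.1),
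$$\int_0^1(u-t_0^2)Q(u)\,d\omega(u)\ge0\tag{2.2}$$
for every $Q\in\mathcal P_k$ that is nonnegative on $[0,1]$. Equality holds for the polynomial $Q_n$ defined by $Q_n(t^2)=q_n(t)$.

Let $j=\lfloor k/2\rfloor$. Use the Gauss rule for $\omega$ with nodes $u_0<\dots<u_j$ in $(0,1)$ if $k$ is even, and the Radau rule with such nodes and the additional node 1 if $k$ is odd. The rule has positive weights and is exact on $\mathcal P_{k+1}$. Applying (2.2) to
$$Q^*(u)=(1-u)^{k-2j}\prod_{i=1}^j(u-u_i)^2$$
gives $u_0\ge t_0^2$. Equality for $Q_n$ then forces it to vanish at every node other than $u_0$. Its interior zeros have even multiplicity, so $Q_n$ is a positive multiple of $Q^*$. Hence $q_n$ has $2j$ distinct zeros in $(-1,1)$. ∎

## 3. An Extremal Problem for Densities

Write $\hat u(\xi)=(2\pi)^{-1/2}\int u(x)e^{ix\xi}dx$. With infima over all $u$ supported in $[-1,1]$ with $\|u\|_2=1$, set
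$$\lambda=\inf\int|\xi|\,|\hat u|^2d\xi,\qquad\Lambda(R)=\inf\int\min(|\xi|,R)\,|\hat u|^2d\xi.$$
The first formula is the variational definition of the eigenvalue in (1.1).

The next lemma says that, to first order, truncating the symbol has the same effect as lengthening the interval by $1/(\pi R)$ at each end. Such extrapolation lengths are familiar from Wiener–Hopf theory. The device of joining two half-line constructions is used in [11] for another purpose.

**LEMMA 1.** *As $R\to\infty$, $\ \Lambda(R)=\lambda\big(1-\frac1{\pi R}\big)+o(1/R)$.*

*Proof.* Call $w$ *admissible* if it is even, smooth, positive, equal to 1 near 0, and equal to a constant or to a multiple of $1/|\xi|$ for large $|\xi|$. Define
$$\ell(w)=-\frac1\pi\int_0^\infty\frac{\log w(\xi)}{\xi^2}\,d\xi,\qquad\lambda_w(R)=\inf\int|\xi|\,w(\xi/R)\,|\hat u|^2d\xi.$$
For admissible $w,\tilde w$, and $\ell=\ell(w)-\ell(\tilde w)$, we shall prove
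$$\lambda_{\tilde w}(R+\ell)\le(1+\ell/R)\lambda_w(R)+o(1/R).\tag{3.1}$$
Taking each of the two weights in turn to be 1 gives $\lambda_w(R)=\lambda(1-\ell(w)/R)+o(1/R)$. The weight $\min(1,1/|\xi|)$ lies between admissible weights whose values of $\ell$ are arbitrarily close to $\pi^{-1}\int_1^\infty\xi^{-2}\log\xi\,d\xi=1/\pi$. Thus (3.1) implies the lemma.

Put $\psi(\xi)=|\xi|w(\xi/R)$ and $\nu(\xi)=\min(|\xi|,R)$. Constants below do not depend on $R$. We have $\nu\le C\psi$, and $\psi$ has Lipschitz constant at most $C$. By dominated convergence, $\limsup\lambda_w(R)\le\lambda$.

(i) *Estimates for a minimizer.* Every sequence of unit vectors supported in $[-1,1]$ has a weakly convergent subsequence whose transforms converge locally uniformly. For large $R$, the function $\psi-\lambda_w(R)-1$ is nonnegative outside a compact set. If $u$ is such a limit of a minimizing sequence, Fatou's lemma gives
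$$-\|u\|_2^2\le\int(\psi-\lambda_w(R)-1)|\hat u|^2\le-1.$$
Hence $\|u\|_2=1$, and $u=u_R$ is a minimizer.

Suppose that $R\to\infty$ along a sequence on which $\hat u_R$ converges locally uniformly. The limit has norm 1, because $\int_{|\xi|>X}|\hat u_R|^2\le C/X$ for $X\le R$. Therefore
$$\lim_{X\to\infty}\lim_R\int_{|\xi|\le X}\psi|\hat u_R|^2\ge\lambda\ge\limsup\lambda_w(R).$$
It follows that $\int(\nu/R)\psi|\hat u_R|^2\to0$ as $R\to\infty$, and so $\int\nu^2|\hat u|^2=o(R)$. Since $\nu(\xi)\le\nu(\eta)+|\xi-\eta|$, Young's inequality yields
$$\int\nu^2|\widehat{\chi u}|^2=o(R)\qquad\text{for each }\chi\in C_c^\infty(\mathbb R).\tag{3.2}$$

Now let $\zeta\in C_c^\infty(-1,1)$. The Euler equation says that the multiplier $\psi$ applied to $u$ equals $\lambda_w(R)u$ in $(-1,1)$. Multiplying by $\zeta$ and transforming, we get
$$\psi(\xi)\widehat{\zeta u}(\xi)=\lambda_w(R)\widehat{\zeta u}(\xi)+(2\pi)^{-1/2}\int(\psi(\xi)-\psi(\eta))\hat\zeta(\xi-\eta)\hat u(\eta)\,d\eta.$$
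Thus $\psi|\widehat{\zeta u}|$ is bounded by the convolution of $|\hat u|$ with a fixed rapidly decreasing function. Since $1+\nu(\xi)\le(1+\nu(\eta))(1+|\xi-\eta|)$, Young's inequality gives
$$\int\nu^2\psi|\widehat{\zeta u}|^2\le C\int(1+\nu)\psi^2|\widehat{\zeta u}|^2\le C\int(1+\nu)|\hat u|^2\le C.\tag{3.3}$$

(ii) *A one-sided multiplier.* Let $h=\frac12\log(w/\tilde w)$, and define
$$H(z)=\frac{2z}{\pi i}\int_0^\infty\frac{h(t)}{t^2-z^2}\,dt\qquad(\operatorname{Im}z>0).$$
The real part of $H$ is the Poisson integral of $h$. Since $h$ vanishes near 0, we have $H(z)=i\ell z+O(z^3)$ there.

For some $\gamma\in\{0,\pm\frac12\}$, the function $h(\xi)-\gamma\log|\xi+i|$ is smooth on the circle $\mathbb R\cup\{\infty\}$. Its conjugate function is then smooth too. Hence $e^H$ is $(z+i)^\gamma$ times a nonvanishing function that is smooth on the closed half-plane, including $\infty$. In particular, $e^H$ and $e^{2i\operatorname{Im}H}$ are *symbols* on $\mathbb R$, by which we mean smooth functions whose $j$th derivatives are $O((1+|\xi|)^{1-j})$ for all $j$. Integration by parts shows that the convolution kernel of a symbol is smooth away from 0 and decreases rapidly with all its derivatives.

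Put $m(\xi)=e^{H(\xi)-i\ell\xi}$ and $\tau=m/\bar m-1$. Then
$$|m|^2=w/\tilde w,\qquad|\tau(\xi)|\le C\min(|\xi|^3,1).\tag{3.4}$$
By the Paley–Wiener theorem, the kernel of $m$ is supported in $[-\ell,\infty)$, and that of $\bar m$ in $(-\infty,\ell]$.

Near 0, the function $|\xi|w(\xi)\tau(\xi)$ has a Lipschitz third derivative. Away from 0, it is the sum of a symbol and $e^{-2i\ell\xi}$ times a symbol. Its kernel is therefore $O(x^{-4})$ for large $|x|$. By scaling,
$$\text{the kernel of }\psi(\xi)\tau(\xi/R)\text{ is }O(R^{-2})\text{ on }|x|\ge\tfrac14.\tag{3.5}$$

(iii) *A trial function.* With fixed smooth cutoffs, write $u=u_1+u_2$, where $u_1$ is supported in $[-1,\frac14]$ and $u_2$ in $[-\frac14,1]$. Define $v=v_1+v_2$ by
$$\hat v_1=m(\xi/R)\hat u_1,\qquad\hat v_2=\overline{m(\xi/R)}\,\hat u_2.$$
Then
$$|\hat v|^2=|m(\xi/R)|^2\Big(|\hat u|^2+2\operatorname{Re}\big[\tau(\xi/R)\hat u_1\overline{\hat u_2}\big]\Big).\tag{3.6}$$
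We have $|m|=1$ on a fixed interval $[-\varepsilon,\varepsilon]$. Integrating (3.6) over $|\xi|\le\varepsilon R$ and using (3.2) and (3.4), we obtain $\|v\|_2^2\ge1-o(1/R)$. Also,
$$\int|\xi|\tilde w(\xi/R)|\hat v|^2=\lambda_w(R)+2\operatorname{Re}\langle u_1,u_2\rangle,\qquad\text{where }\ \langle f,g\rangle=\int\psi(\xi)\tau(\xi/R)\hat f\,\overline{\hat g}.$$
Choose $\zeta\in C_c^\infty(-1,1)$ equal to 1 on $[-\frac12,\frac12]$, and write
$$\langle u_1,u_2\rangle=\langle\zeta u_1,\zeta u_2\rangle+\langle(1-\zeta)u_1,u_2\rangle+\langle\zeta u_1,(1-\zeta)u_2\rangle.$$
The first term is $O(R^{-2})$ by (3.3) and (3.4). In each of the other terms the two supports are at least $\frac14$ apart, so (3.5) gives the same bound.

Let $L=1+\ell/R$. The function $v_1$ vanishes to the left of $-L$. By the decay of the kernel of $m$, both $v_1$ and $v_1'$ are $O(R^{-2})$ in $L^2(\frac12,\infty)$. Cut $v_1$ off smoothly between $\frac12$ and $\frac34$, and treat $v_2$ symmetrically. This changes the norm and the quadratic form by $O(R^{-2})$. The resulting function is supported in $[-L,L]$, and its Rayleigh quotient for $|\xi|\tilde w(\xi/R)$ is at most $\lambda_w(R)+o(1/R)$. Rescaling to $[-1,1]$ proves (3.1). ∎

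Let $\mathcal F_\sigma$ be the set of even probability densities on $\mathbb R$ that extend to entire functions of exponential type at most $\sigma$. A nonnegative integrable function of this type has the form $|\hat u|^2$ with $u$ supported in $[-\sigma/2,\sigma/2]$, by Akhiezer's factorization theorem [2, §7.5] and the Paley–Wiener theorem. Conversely, the even part of any such $|\hat u|^2$ with $\|u\|_2=1$ belongs to $\mathcal F_\sigma$. Scaling and Wirtinger's inequality give
$$\inf_{\mathcal F_\sigma}\int|s|F(s)\,ds=\frac{2\lambda}\sigma,\qquad\inf_{\mathcal F_\sigma}\int s^2F(s)\,ds=\frac{\pi^2}{\sigma^2}.\tag{3.7}$$
Both infima can be approached with rapidly decreasing $F$, by contracting and mollifying $u$. Likewise, by Lemma 1,
$$I_\sigma(R):=\inf_{\mathcal F_\sigma}\int\min(|s|,R)F\,ds=\frac2\sigma\Lambda\Big(\frac{\sigma R}2\Big)=\frac{2\lambda}\sigma\Big(1-\frac{2+o(1)}{\pi\sigma R}\Big)\tag{3.8}$$
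as $\sigma R\to\infty$.

**LEMMA 2.** *Fix $c>0$. There are $F_\sigma\in\mathcal F_\sigma$ and numbers*
$$M_\sigma=\frac{2\lambda}\sigma\Big(1-\sqrt{\frac{8c}{\pi\sigma}}+o(\sigma^{-1/2})\Big)\qquad(\sigma\to\infty)$$
*such that $\int\min(A|s|,B)F_\sigma(s)\,ds\le M_\sigma(A+cB)$ for all $A,B\ge0$.*

*Proof.* By homogeneity it suffices to take $A=1-a$ and $B=a/c$, with $0\le a\le1$. By the minimax theorem we may take $M_\sigma=\max_a\varphi(a)+\sigma^{-2}$, where
$$\varphi(a)=\inf_{\mathcal F_\sigma}\int\min\{(1-a)|s|,\ a/c\}F\,ds.$$
By (3.8), locally uniformly in $z>0$,
$$\varphi(z\sigma^{-1/2})=\frac{2\lambda}\sigma\Big(1-\Big(z+\frac{2c}{\pi z}\Big)\sigma^{-1/2}+o(\sigma^{-1/2})\Big).$$
The function $z+2c/(\pi z)$ has the strict minimum $\sqrt{8c/\pi}$ at $z_0=\sqrt{2c/\pi}$. Since $\varphi$ is concave, for large $\sigma$ its maximum occurs with $z_0/2\le z\le2z_0$. The result follows. ∎

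## 4. Convex Approximation; Error Bounds

For $r\ge2$, put $g_y(x)=2(x-y)_+^{r-1}/(r-1)!$. Modulo $\mathcal P_{r-1}$, each $g_y$ belongs to $W_r$, and each $f\in W_r$ equals $\int g_y\,d\mu(y)$ for a positive measure $\mu$ on $(-1,1)$ of mass at most 1. The functional $E_{n,r}$ is continuous, sublinear, and unchanged by adding an element of $\mathcal P_{r-1}$. Hence
$$\mathcal E_{n,r}=\sup_{|y|<1}E_{n,r}(g_y).\tag{4.1}$$
When $r=2$, we may replace $g_y$ by $|x-y|$.

Throughout, write $y=\sin\alpha$ with $|\alpha|\le\pi/2$, and $b=\cos\alpha=\sqrt{1-y^2}$. Let $F\ge0$ be integrable and of exponential type at most an integer $\sigma$. The sum
$$\sum_{j\in\mathbb Z}\big[F(\theta-\alpha+2\pi j)+F(\pi-\theta-\alpha+2\pi j)\big]$$
is a trigonometric polynomial of degree at most $\sigma$, invariant under $\theta\mapsto\pi-\theta$. It therefore equals $q(\sin\theta)$, where $q\in\mathcal P_\sigma$ is nonnegative on $[-1,1]$. For bounded measurable $\varphi$,
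$$\int_{-1}^1\varphi(t)q(t)\,dt=\int_{\mathbb R}\varphi(\sin(\alpha+s))\,|\cos(\alpha+s)|\,F(s)\,ds.\tag{4.2}$$
The next two lemmas pass from densities to polynomials and back. The symbol $\mathbb E$ denotes expectation.

**LEMMA 3.** *Let $U$ have a fixed rapidly decreasing density $F\in\mathcal F_1$. For each integer $\sigma\ge1$ and each $|y|\le1$ there is a random variable $T_y$ on $[-1,1]$, with a density in $\mathcal P_\sigma$ depending continuously on $y$, such that*
$$\mathbb E\varphi(T_y-y)=\mathbb E\varphi(bU/\sigma)+O(\sigma^{-2}),$$
$$\mathbb E(T_y-y)^2=b^2\sigma^{-2}\,\mathbb EU^2+O(\sigma^{-3}),\qquad\mathbb E|T_y-y|^3=O(\sigma^{-3}).$$
*The estimates are uniform in $y$ and in functions $\varphi$ with Lipschitz constant 1.*

*Proof.* Apply (4.2) to $\sigma F(\sigma s)$, and divide $q$ by its integral $Z=\mathbb E|\cos(\alpha+U/\sigma)|$. Clearly $Z=b+O(1/\sigma)$. Since $U$ is symmetric,
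$$Z=\mathbb E\max\{b|\cos(U/\sigma)|,\ |y\sin(U/\sigma)|\}\ge c_0(b+1/\sigma)$$
with $c_0>0$. Put $\rho=|\cos(\alpha+U/\sigma)|/Z$ and $X=\sin(\alpha+U/\sigma)-y$. Then $\mathbb E\varphi(T_y-y)=\mathbb E[\rho\,\varphi(X)]$ for continuous $\varphi$, and
$$|\rho-1|\le\frac{C(1+|U|)}{\sigma b+1},\qquad\Big|X-\frac{bU}\sigma\Big|\le\frac{U^2}{2\sigma^2},\qquad|X|\le\frac{C(\sigma b+1)(1+U^2)}{\sigma^2}.$$
In particular, $|\rho-1||X|\le C(1+|U|)^3\sigma^{-2}$. All three estimates follow, the first after normalizing $\varphi(0)=0$. ∎

**LEMMA 4.** *Let $Q_n\in\mathcal P_n$ be nonnegative on $[-1,1]$, with integrals bounded in $n$ over each compact subinterval of $(-1,1)$. Let $|y|<1$. Then every subsequence of $n^{-1}Q_n(y+s/n)$ has a further subsequence converging locally uniformly to an entire function of type at most $1/b$, nonnegative and integrable on $\mathbb R$.*

*Proof.* This is Bernstein's rescaling argument, also used in [6]. Let $P_n(x)=\int_y^xQ_n$, and let $|y|<\rho<1$. Then $|P_n|\le C_\rho$ on $[-\rho,\rho]$. Bernstein's bound $|P_n(\rho\cos\theta)|\le C_\rho e^{(n+1)|\operatorname{Im}\theta|}$ gives
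$$|P_n(y+s/n)|\le C_\rho\exp\Big(\frac{|\operatorname{Im}s|}{\sqrt{\rho^2-y^2}}+o(1)\Big),$$
locally uniformly for complex $s$. Apply Montel's theorem and let $\rho\to1$. The limit has type at most $1/b$, and it is bounded and nondecreasing on $\mathbb R$. Its derivative is the required function. ∎

We first obtain the convex counterpart of Nikolskii's theorem.

**THEOREM 2.** *If $f$ is convex and Lipschitz on $[-1,1]$, then*
$$\lim_{n\to\infty}nE_{n,2}(f)=\frac\lambda2\max_{|y|<1}\sqrt{1-y^2}\,\big(f'(y+)-f'(y-)\big).$$
*Moreover, uniformly for $|y|<1$,*
$$nE_{n,2}(|x-y|)\le\lambda\sqrt{1-y^2}+o(1).\tag{4.3}$$

*Proof.* We may assume that $f(x)=\int|x-y|\,d\mu(y)$, with $\mu$ a finite positive measure on $(-1,1)$. The asserted limit is $\lambda J$, where $J$ is the largest mass of a point under $b\,d\mu$.

Take $\sigma=n-2$ in Lemma 3. On $[-1,1]$, the function $p_y(x)=\mathbb E|x-T_y|$ is a polynomial in $K_2$. The function $\Psi(z)=\mathbb E|z-U|-|z|$ is even and decreases to 0 on $[0,\infty)$. Lemma 3 gives
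$$-Cn^{-2}\le p_y(x)-|x-y|\le\frac b\sigma\Psi(\sigma(x-y))+Cn^{-2}.\tag{4.4}$$
By (3.7), $\Psi(0)=\mathbb E|U|$ can be taken arbitrarily close to $2\lambda$. Centering the error by a constant proves (4.3).

As $\varepsilon\to0$, the largest mass that $b\,d\mu$ gives to an interval of length $\varepsilon$ tends to $J$. Hence
$$\sup_x\int b\,\Psi(\sigma(x-y))\,d\mu(y)\le\Psi(0)J+o(1).$$
Integrating (4.4) and centering again, we obtain $\limsup nE_{n,2}(f)\le\lambda J$.

For the lower bound, fix $y$ with $\gamma=\mu(\{y\})>0$. Then $f(y+x)=f(y)+\beta x+\gamma|x|+o(|x|)$ for some $\beta$. Let $p_n$ be the best approximations, and pass to a subsequence on which $nE_{n,2}(f)$ tends to its lower limit $A$. Since $p_n''\ge0$ and $p_n''\to f''$ as distributions, Lemma 4 applies to $p_n''$. Let $F$ be the resulting limit. Along a further subsequence,
$$n\big(p_n(y+s/n)-f(y)\big)-\beta s\to P(s),\qquad P''=F,\qquad\big|P(s)-\gamma|s|\big|\le A.$$
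The function $e=P-\gamma|s|$ is bounded and convex on each half-line, so $e'(\pm\infty)=0$. Integration gives
$$\int F=2\gamma,\qquad\int|s|F=2e(0)-e(\infty)-e(-\infty)\le4A.$$
The even part of $F/(2\gamma)$ lies in $\mathcal F_{1/b}$. Thus (3.7) yields $A\ge\lambda b\gamma$. ∎

We come to the main result.

**THEOREM 3.** *As $n\to\infty$, both $\mathcal E_{n,2}$ and $E_{n,2}(|x|)$ are equal to*
$$\frac\lambda n\Big(1-\sqrt{\frac8{\pi n}}+o(n^{-1/2})\Big).$$
*The extremal points $\pm a_n$ of Theorem 1 satisfy $a_n\sim\sqrt{2/(\pi n)}$.*

*Proof.* (i) *Upper bound for the class.* Fix $0<c\le2$, and let $|y|\le\frac12$. Take $F=F_{n-3}$ and $M=M_{n-3}$ from Lemma 2. Let $q\in\mathcal P_{n-2}$ be given by (4.2) with $F(s)\cos^2(s/2)$ in place of $F$. Put $t(s)=\sin(\alpha+s)$ and $\rho(s)=\min(|s|,1)$. Lemma 2 gives $\int\rho F\le(1+c)M$.

Let $\Delta$ be the piecewise linear function with values $0,1,0$ at $-1,y,1$. The function $\Delta(t(s))|\cos(\alpha+s)|\cos^2(s/2)$ is nonnegative, uniformly Lipschitz, and equal to $b$ at $s=0$. Therefore
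$$N:=\int_{-1}^1\Delta q\,dt\ge b-C\int\rho F=b-O(1/n).$$
Define $p\in K_2$ by $p''=2q/N$ and $p(\pm1)=|\pm1-y|$. Then
$$p(y)=(1-y^2)\Big(1-\frac12\int\Delta p''\Big)=0.$$
So $e=|x-y|-p$ vanishes at $-1,y,1$, and is concave between consecutive ones of these points.

Let $x=y+(1-y)a$ with $0\le a\le1$. Green's formula on $[y,1]$ gives
$$0\le e(x)=\frac2N\int_y^1\min\{(1-a)(t-y),\ a(1-t)\}\,q(t)\,dt.\tag{4.5}$$
We have $|t(s)-y|\le|s|$ and $|\cos(\alpha+s)|\le b+|y|\rho(s)$. Furthermore,
$$(t(s)-y)(t(-s)-y)=-4\sin^2(s/2)\big(\cos^2(s/2)-y^2\big).$$
Thus $t(s)$ and $t(-s)$ can lie strictly on the same side of $y$ only if $\cos^2(s/2)<\frac14$. In all cases,
$$\cos^2(s/2)\big(\mathbf 1_{t(s)>y}+\mathbf 1_{t(-s)>y}\big)\le1.$$
Insert (4.2) in (4.5), symmetrize in $s$, and use Lemma 2. We find
$$\begin{aligned}
e(x)&\le\frac1N\int\min\{(1-a)|s|,\ (1+|y|)a\}\,\big(b+|y|\rho(s)\big)F(s)\,ds\\
&\le\frac MN\Big[b\big(1-a+c(1+|y|)a\big)+\tfrac32(1+c)|y|a\Big].
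\end{aligned}$$
Since $b\ge\sqrt3/2$ and $c\le2$, this gives
$$e(x)\le M\big(1+O(1/n)\big)\big[1+(c-1+8|y|)a\big].\tag{4.6}$$
The same argument applies to $x=y-(1+y)a$.

Take $c<1$. If $|y|\le(1-c)/8$, centering $e$ gives $E_{n,2}(|x-y|)\le\frac12M(1+O(1/n))$. For the remaining $y\in(-1,1)$, (4.3) gives a smaller bound when $n$ is large. Use (4.1) and let $c\uparrow1$. This proves the upper bound for $\mathcal E_{n,2}$. In particular, $D_n=O(1/n)$.

(ii) *Lower bound for $|x|$.* Fix $0<\eta<1$. Since $(1-\sin\theta)\cos\theta=\cos^3\theta/(1+\sin\theta)$, there is an integer $j$ such that
$$(1-\sin\theta)\cos\theta\ge(1-\eta/2)\cos^{2j}\theta\qquad(0\le\theta\le\pi/2).\tag{4.7}$$
Put
$$a=\sqrt{\frac2{\pi n}},\qquad V(t)=G_a(t)-D_n(1-t),\qquad\varphi(s)=\min\{(1-a)|s|,\ (1-\eta)a\}.$$
By (2.1), $\int_0^1Vq_n\le0$. The numbers $\sin^2\theta/(\theta+k\pi)^2$, $k\in\mathbb Z$, have sum 1. Hence, on $[0,\pi/2]$,
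$$\tilde\varphi(\theta):=\sum_k\varphi(\theta+k\pi)\frac{\sin^2\theta}{(\theta+k\pi)^2}\le\min\{(1-a)\theta+a\theta^2,\ (1-\eta)a\}.$$
We claim that, for large $n$ and a suitable $\kappa=1+O(1/n)$ with $\kappa\ge1$,
$$\cos^{2j}\theta\,\big(\tilde\varphi(\theta)-\kappa^2D_n\big)\le\kappa V(\sin\theta)\cos\theta\qquad(0\le\theta\le\pi/2).\tag{4.8}$$

If $\sin\theta\ge a$, then (4.7) and $D_n/a\to0$ give
$$V(\sin\theta)\cos\theta=(a-D_n)(1-\sin\theta)\cos\theta\ge(1-\eta)a\cos^{2j}\theta,$$
which suffices. On the range $\sin\theta\le a$, we can choose $\kappa=1+O(a^2)$ so that $\tilde\varphi(\theta)\le\kappa(1-a)\sin\theta\cos\theta$ and $\kappa\cos^{2j}\theta\ge1$. The right side of (4.8) is then at least $\tilde\varphi(\theta)-\kappa D_n$, which is at least the left side. This proves the claim.

Let $F\in\mathcal F_{n+2j}$ be the density proportional to
$$q_n(\sin s)\cos^{2j}s\,\Big(\frac{\sin s}s\Big)^2.$$
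Multiply (4.8) by $q_n(\sin\theta)$ and integrate over $[0,\pi/2]$. Because $q_n(\sin s)\cos^{2j}s$ is even and $\pi$-periodic, the result is $\int\varphi F\le\kappa^2D_n$. By (3.8) and the identity $2/(\pi na)=a$,
$$\kappa^2D_n\ge(1-a)\,I_{n+2j}\Big(\frac{(1-\eta)a}{1-a}\Big)=\frac{2\lambda}n\Big(1-a-\frac a{1-\eta}+o(n^{-1/2})\Big).$$
Let $\eta\to0$. Since $D_n/2=E_{n,2}(|x|)\le\mathcal E_{n,2}$, both expansions follow.

(iii) *The extremal points.* When $y=0$, the polynomial $2q/N$ of part (i) belongs to $\mathcal Q$, and $e(a)=\Phi(a,2q/N)$ for $0\le a\le1$. By (2.1) and (4.6),
$$D_n\le M\big(1+O(1/n)\big)\big(1+(c-1)a_n\big).$$
Inserting the expansions of $D_n$ and $M$, we obtain
$$(c-1)a_n\sqrt n\ge(\sqrt c-1)\sqrt{8/\pi}+o(1).$$
Letting $c\downarrow1$ gives $\liminf a_n\sqrt n\ge\sqrt{2/\pi}$. Letting $c\uparrow1$ gives $\limsup a_n\sqrt n\le\sqrt{2/\pi}$. ∎

## 5. Approximation from $K_r$, $r\ge3$

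For $|y|<1$, let $S_y$ be the space of dimension $r+2$ spanned by $\mathcal P_{r-1}$, $(x-y)_+^{r-2}$ and $(x-y)_+^{r-1}$. Put
$$d_r(y)=\inf_{v\in S_y}\|(x-y)_+^{r-3}-v\|,$$
where $(x-y)_+^0$ is the unit step. This is an unconstrained problem that does not involve $n$.

**THEOREM 4.** *Fix $r\ge3$. For each $|y|<1$,*
$$\lim_{n\to\infty}n^2E_{n,r}(g_y)=C_r(y):=\frac{\pi^2(1-y^2)\,d_r(y)}{(r-3)!}.$$
*Furthermore, $\lim n^2\mathcal E_{n,r}=\sup_{|y|<1}C_r(y)$. In particular,*
$$\lim n^2\mathcal E_{n,3}=\frac{\pi^2}2,\qquad\lim n^2\mathcal E_{n,4}=\frac{\pi^2}{36}.$$

*Proof.* (i) *Upper bound.* Set $C_r(\pm1)=0$. By (4.1) and compactness, it is enough to show that $\limsup n^2E_{n,r}(g_{y_n})\le C_r(y)$ whenever $y_n\to y\in[-1,1]$. Use Lemma 3 with $\sigma=n-r$. For each of its variables $T$, the function $\mathbb Eg_T$ is, on $[-1,1]$, a polynomial in $K_r$.

If $y=\pm1$, take $T=T_{y_n}$. Taylor's formula gives
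$$\mathbb Eg_T-g_{y_n}=\mathbb E(T-y_n)\,\partial_yg_{y_n}+O\big(\mathbb E(T-y_n)^2\big).$$
Here $\mathbb E(T-y_n)=O(n^{-2})$, the remainder is $o(n^{-2})$, and $\partial_yg_{y_n}$ tends uniformly to an element of $\mathcal P_{r-2}$. Hence $E_{n,r}(g_{y_n})=o(n^{-2})$.

Now let $|y|<1$, and fix a real $\beta$. The mean $\mathbb ET_z$ is continuous in $z$ and equals $z+O(n^{-2})$. For large $n$ we can therefore choose $T=T_{z_n}$, with $z_n=y_n+O(n^{-2})$, so that $\mathbb ET=y_n+\beta/n^2$. Then
$$n^2\,\mathbb E(T-y_n)^2\to b^2\,\mathbb EU^2,\qquad\mathbb E|T-y_n|^3=O(n^{-3}).$$
If $r\ge4$, Taylor's formula shows that, for any real $\beta'$,
$$n^2\big[(1+\beta'n^{-2})\mathbb Eg_T-g_{y_n}\big]\to\beta'g_y+\beta\,\partial_yg_y+\frac{b^2\,\mathbb EU^2}{(r-3)!}(x-y)_+^{r-3}$$
uniformly on $[-1,1]$. We may also add any element of $\mathcal P_{r-1}$, so the adjustable terms range over all of $S_y$. By (3.7), $\mathbb EU^2$ can be taken arbitrarily close to $\pi^2$. This gives the bound.

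If $r=3$, take $\beta=0$. By Jensen's inequality, $e=\mathbb Eg_T-g_{y_n}$ satisfies
$$e'(x)=2\big(\mathbb E(x-T)_+-(x-y_n)_+\big)\ge0.$$
Also $e(-1)=0$ and $e(1)=\mathbb E(T-y_n)^2$. Centering $e$ gives the bound, since clearly $d_3(y)=\frac12$.

(ii) *Lower bound.* Let $p_n$ be the best approximation to $g_y$, and let $Q_n=p_n^{(r)}/2$. The nonnegative functions $Q_n$ tend, as distributions on $(-1,1)$, to the unit mass at $y$. Pass to a subsequence on which $n^2E_{n,r}(g_y)$ tends to its finite lower limit $A$, and on which $n^{-1}Q_n(y+s/n)\to F(s)$ as in Lemma 4.

Let $r=3$. Along a further subsequence, $n^2p_n(y+s/n)\to P(s)$, where $P'''=2F$ and $e=P-s_+^2$ satisfies $|e|\le A$. On each half-line $e''$ is monotone and $e$ is bounded. Hence $e''$ and $e'$ vanish at $\pm\infty$. Integration gives $\int F=1$ and
$$2A\ge e(\infty)-e(-\infty)=\int s^2F\ge\pi^2b^2,$$
by (3.7) applied to the even part of $F$.

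Let $r\ge4$. The characterization of best uniform approximation, with Carathéodory's theorem [5], gives a functional $Lv=\sum_{i=1}^Nc_iv(x_i)$, with $-1\le x_1<\dots<x_N\le1$ and $N\le r+3$, such that
$$\sum|c_i|=1,\qquad L(S_y)=0,\qquad L\big((x-y)_+^{r-3}\big)=d_r(y)>0.$$
Its Peano kernel $k(t)=L(g_t)$ is a $C^2$ spline of degree $r-1$ with simple knots $x_i$, vanishing outside $[x_1,x_N]$. Thus $k$ is a combination of $N-r\le3$ consecutive B-splines. By the variation diminishing property [4], any such combination has at most two sign changes. Also,
$$k(y)=k'(y)=0,\qquad k''(y)=\frac{2d_r(y)}{(r-3)!}>0.$$
If $k$ were negative somewhere, subtracting a small positive multiple of the sum of these B-splines would produce at least three sign changes. Hence $k\ge0$.

Since $p_n=\int_{-1}^1g_tQ_n(t)\,dt$ modulo $\mathcal P_{r-1}$,
$$E_{n,r}(g_y)\ge L(p_n-g_y)=\int_{-1}^1kQ_n\,dt.\tag{5.1}$$
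For a small fixed $\varepsilon>0$, (5.1) and $k''(y)>0$ show that $Q_n$ has mass $O(X^{-2})$ on $X/n\le|t-y|\le\varepsilon$. Its mass on $|t-y|\le\varepsilon$ tends to 1. Therefore $\int F=1$. Fatou's lemma in (5.1), followed by (3.7), gives
$$A\ge\frac{d_r(y)}{(r-3)!}\int s^2F\ge C_r(y).$$

(iii) *The values for $r=3,4$.* We have already noted that $d_3(y)=\frac12$. For $r=4$, the functions $e=(x-y)_+-v$, $v\in S_y$, are precisely the continuous piecewise cubics with knot $y$ whose derivative jumps by 1 there. Markov's inequality on the two subintervals gives
$$1\le18\|e\|\Big(\frac1{1-y}+\frac1{1+y}\Big).$$
Equality is attained by a multiple of the function formed from the Chebyshev cubics of the two subintervals, each normalized to equal $-1$ at $y$. Hence $d_4(y)=(1-y^2)/36$. In both cases $C_r(y)$ is largest at $y=0$. ∎

## 6. Examples

In low degrees, Theorem 1 and its proof give the best convex approximation to $|x|$ explicitly.

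| $n$ | $q_n(t)$ | $p^*(x)$ | $a_n$ | deviation |
|---|---|---|---|---|
| 2, 3 | $2$ | $.125+x^2$ | $.5$ | $.125$ |
| 4, 5 | $2.4(1-t^2)$ | $.10761+1.2x^2-.2x^4$ | $.4463$ | $.10761$ |

In the second row, $a_n$ is the root of $4a^3-12a+5=0$ in $(0,1)$. This row recovers Table 2 of [12].

For general $n\ge2$, the example has at most $n/2+4$ critical points, about half the unconstrained count $n+2$. Its five extremal points tend to the set $\{-1,0,1\}$. In unconstrained approximation, by contrast, Kadec [8] showed that the alternation points follow the arcsine distribution along a subsequence of degrees.

By Theorem 3, every convex function with Lipschitz constant 1 satisfies $E_{n,2}(f)<\lambda/n$ once $n$ exceeds an absolute constant, and $\lambda$ cannot be replaced by a smaller number. The approach to this bound is slow: at $n=100$, the second term of (1.1) is still about 16 percent of the first. Our proof gives no explicit bound for the remainder in (1.1), and the case $r=1$ is not treated.
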